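# Square-Root Round Complexity of Short-Message Hyper-Gradient Estimation over Stochastic and Directed Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyper-Gradient Push (HGP) differentiates the stationary point of constant-step stochastic gradient push by waiting for reversed edges to appear. We ask how much faster any protocol can be. We construct a network of $n$ clients, in which every directed edge appears with probability at least $1/n$ per round, and a quadratic problem whose stationary point can be estimated to constant accuracy in $O(1)$ rounds. Estimating its hyper-gradient to within a small multiple of the step size takes HGP $\Omega(n)$ rounds. It takes every protocol with $B$-bit messages $\tilde\Omega(\sqrt{n/B})$ rounds, whatever coding it uses. A relayed version of HGP matches this bound up to logarithms on every such network, provided that the network law is public, the dimension is polylogarithmic, a message can hold one vector, and the accuracy and contraction factor are fixed. In arbitrary dimension, we prove an $\tilde\Omega(n^{1/4})$ bound for linear protocols with logarithmic precision and input-independent scalar coefficients, even if they see every past edge. These bounds do not apply to the hyper-gradient of the exact consensus optimum.

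## 1 Introduction

On a single machine, a gradient costs a constant multiple of a function evaluation (Baur & Strassen, 1983). On a directed network, backpropagation must send information against the edges.

Terashita & Hara (2022) met this obstacle in personalized decentralized bilevel optimization. Their algorithm, HGP, uses a reversed edge whenever one happens to be present and reweights it to remove the bias. A round of HGP costs about as much as a round of the inner solver. This leaves open how many rounds are needed.

Waiting for one particular edge is not the only option. Clients could relay each other's vectors, mix them with a network code, or average them globally. The usual lower-bound arguments do not exclude a large gain. If every edge has probability at least $1/n$, a rumor reaches everyone in $O(\log n)$ rounds. Also, any set of $s\le n/2$ clients has at least $s/2$ expected edges per round in each direction.

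We show that, with short messages, the worst-case number of rounds can be reduced from $n$ to about $\sqrt n$ and no further. Our contributions are the following.

- We prove that every $B$-bit protocol needs $\tilde\Omega(\sqrt{n/B})$ rounds on an instance whose inner problem needs $O(1)$ rounds (Theorem 2). The same bound holds for differentiating one realized step on the network whose edges all have probability $1/n$ (Corollary 3).
- We prove an $\tilde\Omega(n^{1/4})$ bound, independent of the dimension, for a class of coordinate-wise protocols with logarithmic word length. The class includes linear protocols whose coefficients use the whole past topology (Theorem 4).
- We give a relayed HGP that matches Theorem 2 up to logarithms, for a public network law, polylogarithmic dimension, and fixed accuracy and contraction factor (Theorem 5).

**Notation** Logarithms, entropy $H$ and mutual information $I$ are in base two. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. A tilde on $O,\Omega,\Theta$ hides powers of $\log n$.

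## 2 Preliminaries

**Stochastic and directed network** In round $t$, the edge $i\to j$ is present ($\delta^{(t)}_{i\to j}=1$) with probability $\bar\delta_{i\to j}$, independently over edges and rounds. Self-loops are always present. The network has *floor* $q$ if $\bar\delta_{i\to j}\ge q$ for all $i,j$. Throughout, $n\ge6$ and $1/n\le q\le1/2$.

Client $i$ puts nonnegative weights $p_{ij}$, summing to one, on its present sending edges. Their expectations $\bar p_{ij}$ are assumed to define a strongly connected graph.

**Stationary point** Client $i$ has a hyperparameter $\lambda_i\in\mathbb R^d$, a smooth inner cost $f_i(x,\lambda_i)$ that is strongly convex in $x\in\mathbb R^d$, and a smooth outer cost $F_i$. The expected iteration of stochastic gradient push (SGP; Nedić & Olshevsky, 2016; Assran et al., 2019) with step size $\alpha$ is stationary when

$$z_i^*=\sum_j\bar p_{ji}\big(z_j^*-\alpha\nabla_xf_j(x_j^*,\lambda_j)\big),\qquad \omega_i^*=\sum_j\bar p_{ji}\omega_j^*,\qquad x_i^*=z_i^*/\omega_i^*. \tag{1}$$

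This is Eq. (6) of Terashita & Hara (2022) for their update (4a). We normalize $\sum_i\omega_i^*=n$, so $\omega^*$ does not depend on $\lambda$. For constant $\alpha$, the $x_i^*$ need not be equal.

**Hyper-gradient** At the stationary point, put

$$c_i=\nabla_xF_i/\omega_i^*,\qquad J_i=\mathrm{Id}-(\alpha/\omega_i^*)\nabla^2_{xx}f_i,\qquad K_i=-\alpha\nabla^2_{\lambda x}f_i.$$

These form the private input of client $i$. If all $\|J_i\|<1$, differentiating (1) shows that the gradient of $\sum_jF_j$ with respect to $\lambda_i$ is the local term $\nabla_\lambda F_i$ plus

$$h_i=K_i\sum_{m\ge0}y_i^{(m)},\qquad y_i^{(m)}=\sum_j\bar p_{ij}u_j^{(m)},\qquad u_i^{(0)}=c_i,\qquad u_i^{(m+1)}=J_iy_i^{(m)}. \tag{2}$$

HGP estimates this gradient divided by $n$, and we rescale its output accordingly. A protocol is *$\varepsilon$-accurate* if, for every admissible input, the outputs $\hat h_i$ of the clients satisfy

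$$\frac1{nd}\sum_i\mathbb E\|\hat h_i-h_i\|^2\le\varepsilon^2.$$

**Protocols** The network law and the weight rule are public. Clients have unlimited computation and both shared and private randomness. The *history* of a client consists of its input, its earlier sending edges, and the messages it has received, with their senders.

In a *$B$-bit protocol*, each present edge carries $B$ bits per round. A message may be any function of the randomness, the recipient, the sender's history, and the sender's current set of sending edges. The protocol is *edge-wise* if messages do not depend on that current set.

An *$L$-bit hint* is a string given to all clients before the first round. It may depend on all inputs, all randomness and all edges, including future ones. A hint can therefore supply the results of global averaging, or the broadcasts of a central server, up to $L$ bits in total.

## 3 A Paired Instance

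Let $n=2k$, and pair each client $i\in[k]$ with $i'=i+k$. The edges $i\to i'$ have probability one. Every other edge between distinct clients, including $i'\to i$, has probability $q$.

Client $i$ keeps weight $3/4$ and sends $1/4$ to $i'$. Let $\pi=1-(1-q)^k$, which exceeds $1/4$. When $i'$ has $r\ge1$ edges into $[k]$, it puts weight $1/(4\pi r)$ on each. It keeps all remaining weight. Thus

$$\bar p_{ii}=\bar p_{i'i'}=\tfrac34,\qquad \bar p_{ii'}=\tfrac14,\qquad \bar p_{i'j}=\tfrac1{4k}\quad(i,j\in[k]).$$

This matrix is doubly stochastic, so every $\omega_v^*$ equals one. Fix $\alpha\in(0,3/4]$ and take

$$f_v(x,\lambda_v)=\tfrac12\|x-\lambda_v\|^2\quad(v\in[n]),\qquad F_i=0,\qquad F_{i'}(x)=\langle\sigma_i,x\rangle\quad(i\in[k]).$$

The vector $\sigma_i\in\{\pm1\}^d$ is known only to $i'$. Write $\bar\sigma=k^{-1}\sum_i\sigma_i$.

The instance satisfies Assumptions 1–3 and 5–7 of Terashita & Hara (2022), and the expected $z$-update contracts by $1-\alpha$. We use this contraction in place of their Assumptions 4 and 8. Those cannot hold for the full SGP map, whose $\omega$-update has eigenvalue one.

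**Proposition 1.** On the paired instance, the following hold.

1. For $i\in[k]$ we have $h_i=a\sigma_i+a'\bar\sigma$, where $a=4\alpha/(1+3\alpha)^2\ge\alpha/4$ and $a'$ depends only on $\alpha$. Moreover, $\|h_v-\bar\sigma/2\|_\infty\le9\alpha$ for every client $v$.
2. For $\lambda_v\in[-1,1]^d$ and $\varepsilon\le1$, an edge-wise protocol estimates the $x_v^*$ $\varepsilon$-accurately in $O(\varepsilon^{-2})$ rounds with $O(d\log(2/\varepsilon))$-bit messages.
3. HGP and its variance-reduced version need more than $1/(2q)$ rounds to be $\alpha/32$-accurate.

The proof is in Appendix A. By the first statement, one global average gives accuracy $9\alpha$. We study the cost of improving this to $\alpha/32$.

## 4 Round Complexity of Hyper-Gradient Estimation

### 4.1 Lower bound for arbitrary protocols

**Theorem 2** (Arbitrary protocols). Suppose that a $B$-bit protocol with an $L$-bit hint and $T\ge1$ rounds is $\alpha/32$-accurate on the paired instance. Then

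$$\chi\Big(L+(qnT)^2(B+\log n)\Big)\ge cn,$$

where $\chi=qn+\log n$ in general and $\chi=1$ for edge-wise protocols. In particular, if $q=1/n$ and $L\le c'n/\log n$ for a small absolute constant $c'$, then

$$T=\Omega\left(\sqrt{\frac{n}{(B+\log n)\log n}}\right).$$

To see where the square root comes from, take $q=1/n$. Client $i$ hears from about $T$ random clients. Each holds about $TB$ bits, which must serve $n/2$ possible recipients. This suggests that $i$ learns about $T^2B/n$ bits about $\sigma_i$.

That count is not a proof. A coded message can help many recipients at once, because each combines it with different side information. Our proof gives everyone the final states of $O(T)$ random clients, after which a fresh random contact is nearly useless. These states depend on the actual contacts, so the actual contacts are no longer fresh. We bound the total effect of that dependence by the entropy of the revealed states. Appendix B contains the details.

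When the target is the derivative of a realized run, no permanent edges are needed.

**Corollary 3** (Iterative differentiation). Let every edge between distinct clients have probability $1/n$, and let each client weight its present sending edges, including the self-loop, equally. Take $d=1$, $f_v=\frac12(x-\lambda_v)^2$ and $F_v=b_vx$ with private $b_v\in\{\pm1\}$. Run one SGP step from $z=0$, $\omega=1$, and make its edges public. Define $h_i=\partial_{\lambda_i}\sum_vF_v(x_v^{(1)})$. Every $B$-bit protocol that starts after this step and is $\alpha/3000$-accurate needs $\Omega\big(\sqrt{n/((B+\log n)\log n)}\big)$ rounds.

### 4.2 Lower bound for model-sized messages

Theorem 2 becomes trivial when a message holds a vector of dimension $d\ge n$. However, gossip algorithms usually treat all coordinates alike, and this restriction gives a bound for every $d$.

A *$w$-bit vector protocol* sends one vector of $d$ words per edge, each word having $w$ bits. For each $r$, it has a public list of at most $2^{wr}$ maps from $r$ words to one word. A client $v$ that holds $r$ vectors, namely $c_v$ and those it has received, forms each message and its output by applying one listed map to every coordinate.

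The choice of map may depend on the randomness and on **all edges in the network up to the current round**, but not on the inputs. The main example is a rounded linear combination with $w$-bit coefficients. Information about the topology is free in this model.

**Theorem 4** (Vector protocols). Let $w\ge\log n$ and let $d$ be arbitrary. If a $w$-bit vector protocol with $T\ge1$ rounds is $\alpha/32$-accurate on the paired instance, then

$$qnT\ge c\,n^{1/4}/\sqrt w.$$

### 4.3 Relayed HGP

Relayed HGP evaluates the first $M$ terms of (2). For each term, client $i$ draws $s$ indices from $(\bar p_{ij})_j$ using shared randomness and averages the corresponding vectors $u_j$. It obtains these vectors in three stages. Clients first merge vectors into bundles that fill a message. They then store bundles from random contacts. Finally, on meeting $i$, a client sends the vector that $i$ needs if it has stored it.

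**Theorem 5** (Relayed HGP). Fix $\rho\in(0,1)$ and $\varepsilon>0$. Consider any network with floor $q$ and inputs satisfying $\|c_i\|\le\sqrt d$, $\|J_i\|\le\rho$ and $\|K_i\|\le1$. If $B\ge C(d+\log n)$, there is an $\varepsilon$-accurate edge-wise $B$-bit protocol with

$$T\le C\left(\log^3n+\frac{\log n}{q}\sqrt{\frac{d+\log n}{nB}}\right),$$

where $C$ depends only on $\rho$ and $\varepsilon$.

The proof is in Appendix C. Now fix $\alpha$, put $\rho=1-\alpha$ and $\varepsilon=\alpha/32$, let $d$ be polylogarithmic, and let $B$ be as in Theorem 5. Theorems 2 and 5 determine the worst-case complexity over these networks and inputs.

| Protocols | Floor | Rounds |
|---|---|---|
| HGP, with or without variance reduction | $q$ | $\Omega(1/q)$ |
| Best $B$-bit protocol | $1/n$ | $\tilde\Theta(1+\sqrt{n/B})$ |
| Best edge-wise $B$-bit protocol | $q$ | $\tilde\Theta\big(1+1/(q\sqrt{nB})\big)$ |

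## 5 Related Work

**Hyper-gradients over networks** Terashita & Hara (2022) bound the error of HGP and explain why direct implementations of forward and backward differentiation are costly or infeasible on their networks. Those arguments concern particular algorithms. We know of no earlier round lower bound for this problem that covers arbitrary protocols.

Their revised paper (2023) differentiates the exact consensus optimum, using only Push-Sum averaging. On our instance that target is $\bar\sigma/2$. Theorem 2 shows that the original target is polynomially harder, even with averages supplied as a hint. Ma et al. (2026) give a first-order bilevel algorithm for time-varying directed graphs.

**Lower bounds in decentralized optimization** Bounds in the style of Scaman et al. (2017) place the necessary information far away in the graph and allow long messages. Distance does not explain our bound: by Theorem 5, sufficiently long messages solve our instance in polylogarithmically many rounds.

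**Routing through random contacts** The closest predecessor is Neely & Modiano (2005), following Grossglauser & Tse (2002). For mobile networks, they obtain delay $O(\sqrt n)$ by two-hop relaying with redundancy, which is the idea behind Theorem 5. They also prove a steady-state tradeoff between delay and rate by counting copies of packets. Ying et al. (2008) add coding within a session. Counting copies does not cover messages that mix many sources, as gossip optimization does. Theorems 2 and 4 allow such mixing.

**Conditioning on random samples** Revealing a few random variables to weaken correlations is known as pinning or correlation rounding (Montanari, 2008; Raghavendra & Tan, 2012). It was recently used for triangle detection in the CONGEST model (arXiv:2612.20743). The additional difficulty here is that the revealed states depend on the edges whose effect we must bound. Lemmas 6 and 7 handle it.

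## 6 Conclusion

With short messages, low dimension and edge probabilities at least $1/n$, differentiating the stationary point of SGP has worst-case round complexity $\tilde\Theta(\sqrt n)$ at fixed accuracy and step size. The hard instance has an inner problem that takes constantly many rounds.

Two gaps remain. For model-sized messages in high dimension, we prove the exponent $1/4$ for vector protocols and achieve $1/2$, and we have no nontrivial bound for arbitrary protocols. For $q\gg1/n$, our lower bound loses a factor of about $\sqrt{qn}$ when senders use their whole current neighborhood.

## A Properties of the Paired Instance

*Proof of Proposition 1.* Let $G=(\bar p_{ij})$. Since $J_v=(1-\alpha)\mathrm{Id}$ and $K_v=\alpha\,\mathrm{Id}$,

$$h=\alpha\sum_{m\ge0}(1-\alpha)^mG^{m+1}c,\qquad x^*=\alpha\sum_{m\ge0}(1-\alpha)^m(G^\top)^{m+1}\lambda.$$

Split a vector into a part with mean zero on each half of the clients and a part that is constant on each half. On these two parts, $G$ acts on every pair $(i,i')$ by

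$$\begin{pmatrix}3/4&1/4\\0&3/4\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix},$$

respectively, and $G^\top$ acts by their transposes.

1. The $(m+1)$-th power of the first matrix has upper right entry $(m+1)(3/4)^m/4$. The second matrix has eigenvalues $1$ and $1/2$. Summing the series gives
$$h_i=\frac{4\alpha(\sigma_i-\bar\sigma)}{(1+3\alpha)^2}+\frac{\bar\sigma}2\Big(1-\frac\alpha{1+\alpha}\Big),\qquad h_{i'}=\frac{3\alpha(\sigma_i-\bar\sigma)}{1+3\alpha}+\frac{\bar\sigma}2\Big(1+\frac\alpha{1+\alpha}\Big).$$
Both claims follow.

2. By the same splitting, $x_i^*$ is a fixed combination, with bounded coefficients, of $\lambda_i$ and the means of $\lambda$ on the two halves. For $x_{i'}^*$ we also need $\lambda_{i'}$. Let every client send its hyperparameter, rounded to accuracy $c\varepsilon$, along every edge. Then $i'$ receives $\lambda_i$ at once. Client $v$ estimates the mean of a half by $(kT)^{-1}\sum_{t,j}\delta^{(t)}_{j\to v}\lambda_j/\bar\delta_{j\to v}$, with $j$ ranging over that half. Up to rounding, this is unbiased and has variance at most $1/(qkT)\le2/T$ per coordinate.

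3. In both algorithms, client $i\in[k]$ starts from zero and combines only vectors from clients $j$ with $\bar p_{ij}>0$, namely $i$ and $i'$. Its output stays zero until $i'\to i$ appears. For $T\le1/(2q)$, that edge fails to appear with probability at least $1/2$. Under uniform signs, $\mathbb E\|h_i\|^2\ge da^2(1-1/k)\ge da^2/2$. The normalized squared error is therefore at least $a^2/8\ge\alpha^2/128>(\alpha/32)^2$. ∎

## B Proofs of the Lower Bounds

All random variables in this appendix take finitely many values. Put $N=qnT$, so that $N\ge T\ge1$.

### B.1 Preliminary lemmas

**Lemma 6** (Sharing information among receivers). Let $S\subseteq[n]$ be random, with $|S|\le\Delta$ and $\Pr(i\in S)\le1/2$ for every $i$. Let $S^{[i]}$ equal $S$ if $i\in S$, and a blank symbol otherwise. For every random variable $Y$,

$$\sum_iI(S^{[i]};Y)\le5\Delta\,I(S;Y).$$

*Proof.* Define $\phi(x,y)=x\ln(x/y)-x+y$. For $x\in[0,1]$ and $y\in(0,1]$, Taylor's theorem and $\ln u\le u-1$ give

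$$(x-y)^2/2\le\phi(x,y)\le(x-y)^2/y.$$

Let $Q$ be the law of $S$, and let $P$ be its law given a value of $Y$. Write $P_i,Q_i$ for the corresponding probabilities of $i\in S$, and put $e_i=\sum_{S\ni i}\phi(P(S),Q(S))$. Indices with $Q_i=0$ contribute nothing.

The relative entropy, in nats, between the two laws of $S^{[i]}$ is $e_i+\phi(1-P_i,1-Q_i)$. By the bounds above and the log-sum inequality,

$$\phi(1-P_i,1-Q_i)\le2(P_i-Q_i)^2\le4\phi(P_i,Q_i)\le4e_i.$$

Finally, $\sum_ie_i\le\Delta\sum_S\phi(P(S),Q(S))=\Delta\,\mathrm{KL}(P\|Q)$. Average over $Y$. ∎

**Lemma 7** (Resampling). Let $\tilde E$ have the law of $E$ and be independent of $F$. Let $\xi=\xi(F)$ and $g=g(F,E)$, where $|\xi|\le2$ and $|\xi-g|\le2$ for all arguments. With $\tilde g=g(F,\tilde E)$,

$$\mathbb E[2\xi g-g^2]\le32\,I(F;E)+\mathbb E[2\xi\tilde g-\tilde g^2/2].$$

*Proof.* Put $X=\xi^2-(\xi-g)^2$, and define $\tilde X$ in the same way from $\tilde g$. Then $|\tilde X|\le4$ and $|\tilde X|\le4|\tilde g|$. Apply the Donsker–Varadhan inequality $\mathbb E_P\psi\le\mathrm{KL}(P\|Q)+\ln\mathbb E_Qe^\psi$ to the laws of $(F,E)$ and $(F,\tilde E)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

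$$\frac{\mathbb EX}{32}\le I(F;E)+\mathbb E\Big[\frac{\tilde X}{32}+\frac{\tilde X^2}{1024}\Big]\le I(F;E)+\frac{\mathbb E[\tilde X+\tilde g^2/2]}{32}.$$

This is the claim. ∎

### B.2 Information carried by random contacts

Consider a network in which each edge has probability either one or $q$. Call the latter edges *random*. Fix $k$ *targets*, each receiving only random edges from other clients. Assign to target $i$ a uniform secret $\sigma_i\in\{\pm1\}^D$. The secrets are independent of each other and of the edges.

Group the random edges of rounds $1,\dots,T$ into *slots* in one of two ways.

- *Single slots.* Each random edge of each round is a slot, and $\Delta=1$.
- *Row slots.* The random edges leaving one client in one round form a slot. If more than $\Delta$ of them are present, for a given $\Delta\ge1$, all of them are deleted.

Order the slots by round, and let $S_\tau$ be the set of receivers in slot $\tau$. These sets are independent and have size at most $\Delta$.

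Let $A$ be any function of the secrets and edges. Suppose that client $v$ has *states* $V_v^0,\dots,V_v^T$ with three properties:

- $V_v^t$ is a function of $\sigma$, $A$ and the sets $S_\tau$ of rounds up to $t$;
- $V_v^T$ determines all earlier states of $v$;
- $H(V_v^T)\le\Lambda$.

The *view* $W_i^t$ of target $i$ lists $(\tau,S_\tau)$ for every slot up to round $t$ in which $i$ is the sender or a receiver. Whenever $i$ is a receiver, the view also includes the sender's state at the end of the preceding round.

**Lemma 8** (Random contacts). There is a random variable $Z$, which determines $A$, such that

$$\frac1D\sum_iI(\sigma_i;W_i^T,Z)\le\frac k4+C\Delta\big(H(A)+N(\Lambda+\log n)\big).$$

*Proof.* For a random variable $Y$, define

$$\Pi_{il}(Y)=\mathbb E\big[\mathbb E[\sigma_{il}\mid\sigma_{i,<l},Y]^2\big]\in[0,1].$$

This quantity cannot decrease when information is added to $Y$. A sign with mean $\mu$ has entropy between $1-\mu^2$ and $1-\mu^2/2$. The chain rule therefore gives

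$$I(\sigma_i;Y)\le\sum_l\Pi_{il}(Y)\le2I(\sigma_i;Y). \tag{3}$$

*Step 1: choice of $Z$.* Draw sets $R_1,\dots,R_{8T}\subseteq[n]$ independently of each other and of everything above, including each client independently with probability $q$. Let $Z_m$ consist of $A$, the sets $R_1,\dots,R_m$, and the final states of their members. Put

$$\gamma_{ilt}(m)=\Pi_{il}(W_i^{t-1},Z_{m+1})-\Pi_{il}(W_i^{t-1},Z_m)\ge0.$$

For fixed $i,l,t$, these differences sum over $m$ to at most one. Hence some $m\in\{0,\dots,8T-1\}$ satisfies

$$\sum_{i,l,t}\gamma_{ilt}(m)\le kD/8. \tag{4}$$

Fix this $m$ and set $Z=Z_m$. Each set has entropy at most $qn\log(en)$ and expected size $qn$, so

$$H(Z)\le H(A)+8N(\Lambda+\log(en)). \tag{5}$$

*Step 2: information about actual contacts.* Let $F_t$ consist of $\sigma$, $Z$ and all sets $S_\tau$ of rounds before $t$. Let $E_i^t$ list, for each slot of round $t$, the set $S_\tau$ if $i$ is its sender and $S_\tau^{[i]}$ otherwise. Put $Y_\tau=(\sigma,S_{<\tau},Z)$.

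By the chain rule, $I(E_i^t;F_t)$ is at most the sum, over the slots $\tau$ of round $t$, of the mutual information between $Y_\tau$ and the $\tau$-entry of $E_i^t$. Apply Lemma 6 to the receivers of each slot, and add one term for its sender. This gives

$$\sum_{i,t}I(E_i^t;F_t)\le6\Delta\sum_\tau I(S_\tau;Y_\tau)=6\Delta\sum_\tau I(S_\tau;Z\mid\sigma,S_{<\tau})\le6\Delta H(Z). \tag{6}$$

The equality holds because $S_\tau$ is independent of $(\sigma,S_{<\tau})$.

*Step 3: progress in one round.* Fix $i,l,t$. Let $\mu$ and $\mu'$ be the conditional means of $\sigma_{il}$ given $(\sigma_{i,<l},W_i^{t-1},Z)$ and $(\sigma_{i,<l},W_i^t,Z)$, respectively. Regard $\mu'$ as a function of its conditioning variables, and set it to zero on arguments of probability zero. Put $\xi=\sigma_{il}-\mu$ and $g=\mu'-\mu$. By orthogonality,

$$\Pi_{il}(W_i^t,Z)-\Pi_{il}(W_i^{t-1},Z)=\mathbb Eg^2=\mathbb E[2\xi g-g^2].$$

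Since $Z$ contains $A$, the variable $F_t$ determines all states at time $t-1$, the view $W_i^{t-1}$, and $\xi$. Thus $g$ is a function of $(F_t,E_i^t)$.

Build a fresh copy of the random edges of round $t$. Let the edges into $i$ come from $R_{m+1}\setminus\{i\}$, and let an independent variable $U$ supply the other edges. For row slots, apply the deletion rule. The resulting $\tilde E_i^t$ has the law of $E_i^t$ and is independent of $F_t$.

Every fresh sender to $i$ belongs to $R_{m+1}$, so $Z_{m+1}$ determines its state at time $t-1$. Consequently $\tilde g$ is a function of $(\sigma_{i,<l},W_i^{t-1},Z_{m+1},U)$. Let $\hat\xi$ be the conditional mean of $\xi$ given these variables. As $U$ is independent of the rest, $\mathbb E\hat\xi^2=\gamma_{ilt}(m)$. Therefore

$$\mathbb E[2\xi\tilde g-\tilde g^2/2]=\mathbb E[2\hat\xi\tilde g-\tilde g^2/2]\le2\mathbb E\hat\xi^2=2\gamma_{ilt}(m).$$

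Lemma 7 now yields

$$\Pi_{il}(W_i^t,Z)-\Pi_{il}(W_i^{t-1},Z)\le32I(E_i^t;F_t)+2\gamma_{ilt}(m). \tag{7}$$

*Step 4: summation.* The initial views are empty. By (3) and independence of the secrets, $\sum_{i,l}\Pi_{il}(Z)\le2H(Z)$. Summing (7) and using (4) and (6), we obtain

$$\sum_{i,l}\Pi_{il}(W_i^T,Z)\le kD/4+194D\Delta H(Z).$$

Equations (3) and (5) complete the proof. ∎

### B.3 From accuracy to information

Run an $\alpha/32$-accurate protocol on the paired instance in dimension $D$, with uniform secrets. The targets are the clients in $[k]$. Given $\bar\sigma$, target $i$ can form the coordinate-wise guess $\hat\sigma_i=\operatorname{sign}(\hat h_i-a'\bar\sigma)$.

By Proposition 1, a wrong coordinate costs squared error at least $\alpha^2/16$. The expected number of wrong coordinates is thus at most $16nD/1024=kD/32$.

Whenever the expected fraction of wrong coordinates is at most $1/16$, Fano's inequality and concavity of the binary entropy $H_2$ give

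$$\sum_iI(\sigma_i;\hat\sigma_i)\ge kD\big(1-H_2(1/16)\big)\ge5kD/8. \tag{8}$$

This argument uses only the average error under uniform secrets.

### B.4 Proof of Theorem 2

We may assume $T\le n$, since otherwise the claim is immediate. By averaging, we can choose one coordinate, and fix the other coordinates and all protocol randomness, without increasing the average error. Thus $D=1$ and the protocol is deterministic. Let $A$ consist of the hint and $\bar\sigma$, so that $H(A)\le L+\log n$.

For an edge-wise protocol, use single slots. Otherwise use row slots with $\Delta=\lceil6qn+4\log n\rceil$, and run the protocol after the deletions, with the same hint. A binomial variable $X$ satisfies $\Pr(X\ge x)\le2^{-x}$ when $x\ge6\mathbb EX$. Some deletion therefore occurs with probability at most $nT\cdot n^{-4}\le1/32$, and (8) still holds.

The *record* of a client consists of its input, its incident random edges so far, and the messages it has received over random edges. Let $V_v^t$ contain the records of both members of the pair of $v$ after round $t$. Together with $A$, this state determines the history of $v$, including the messages on the permanent edge.

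A final record has entropy at most $1+2N\log(en)+NB$. We may therefore take $\Lambda=CN(B+\log n)$.

Every message to target $i$ is determined by $A$, the sender's preceding state, and the slot with its receiver set. Thus $(W_i^T,Z)$ determines $\hat\sigma_i$. Lemma 8 and (8) give

$$5k/8\le k/4+C\Delta\big(L+N^2(B+\log n)\big).$$

Since $k=n/2$ and $\Delta=O(\chi)$, the theorem follows. ∎

### B.5 Proof of Corollary 3

Ignore self-loops, and call an edge $i\to j$ of the SGP step *isolated* if no other edge touches $i$ or $j$. The expected number of isolated edges is

$$(n-1)(1-1/n)^{4n-7}\ge(n-1)e^{-4}\ge n/110.$$

There are never more than $n/2$. Hence there are at least $n/220$ with probability at least $1/110$.

Take the $b_v$ uniform and put $\varepsilon=\alpha/3000$. We can fix a step with $k\ge n/220$ isolated edges whose conditional total squared error is at most $110n\varepsilon^2$.

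For an isolated edge $i\to j$, we have $\omega_i^{(1)}=1/2$ and $\omega_j^{(1)}=3/2$, so $h_i=\alpha(b_i+b_j/3)$. Make $i$ a target with secret $b_j$. Fix all other inputs and the randomness by averaging. The guess $\operatorname{sign}(\hat h_i-\alpha b_i)$ is then wrong for at most $990n\varepsilon^2/\alpha^2\le k/32$ targets in expectation. In particular, $T\ge1$.

The proof in B.4 now applies with $A$ constant and with each state consisting of the client's own record. ∎

### B.6 Proof of Theorem 4

The same maps act on all coordinates, and their choice does not depend on the inputs. The protocol can therefore be run in any dimension $D$, with the same average error per coordinate under uniform secrets. Choose

$$D=\lceil40wN^2\rceil,$$

and fix the randomness by averaging.

Use single slots and $A=\bar\sigma$, so that $H(A)\le D\log n\le Dw$. Let $V_v^t$ contain the input of $v$, its incoming edges, and all vectors it has received through round $t$. This state is a function of $\sigma$ and the edges up to round $t$, as Lemma 8 requires. A client holds at most $1+T+N\le3N$ vectors in expectation. We may therefore take $\Lambda=CNDw$.

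The view $W_i^T$ contains the arguments of every map used to send a message to $i$, but it need not identify those maps. Let $\Gamma_i$ list their indices, together with the index of the output map of $i$. Then $(W_i^T,Z,\Gamma_i)$ determines $\hat\sigma_i$.

An edge is independent of the number of vectors that its sender already holds. The view determines these numbers, and a map on $r$ vectors has a $wr$-bit index. Hence

$$H(\Gamma_i\mid W_i^T)\le w(3N^2+1+N)\le5wN^2\le D/8.$$

By (8), it follows that $\sum_iI(\sigma_i;W_i^T,Z)\ge kD/2$. Lemma 8 gives

$$k/4\le CN^2Dw\le C'N^4w^2,$$

which is the claim. ∎

## C Analysis of Relayed HGP

**Lemma 9** (Fetching). On a network with floor $q$, suppose that every client holds an item of $b\le B$ bits, including its index. Let $\varphi:[n]\to[n]$ be public, and fix $\kappa\ge1$. An edge-wise protocol delivers item $\varphi(i)$ to every client $i$, with probability at least $1-n^{-\kappa}$, in

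$$O_\kappa\Big(\log^3n+\frac{\log n}{qn}\sqrt{nb/B}\Big)$$

rounds.

*Proof.* We first simulate a *phase with $r$ pulls*, in which every client obtains messages from $r$ independent uniform clients. The message that $j$ would send to $i$ stays fixed during a phase.

Because $1-e^{-q}\le\bar\delta_{j\to i}$, receiver $i$ can assign each edge, in each round, an independent Poisson$(q)$ number of marks that is zero when the edge is absent. This includes the self-loop. Over $t$ rounds, it collects a Poisson$(qnt)$ number of marks. After a random shuffle, their senders are independent and uniform. By a Chernoff bound, $t=O_\kappa(\log n+r/(qn))$ gives every client at least $r$ marks in every phase below, except with total probability $n^{-\kappa}/2$. We may thus analyze ideal pulls.

Let $2^\ell$ be the largest power of two not exceeding $\min(B/b,n/2)$, and let $r=\lceil\sqrt{n/2^\ell}\rceil$. One attempt has three stages.

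1. Each client starts with a bundle containing its own item. In each of $\ell$ phases, it pulls one bundle and merges it with its own. Bundles have at most $2^\ell$ items, so they fit in a message.
2. Each client pulls and stores $r$ bundles.
3. Each client $i$ makes $r$ pulls. A sender replies with item $\varphi(i)$ if it has stored it.

Fix $i$, and let $X_j$ count the holders of item $\varphi(i)$ after $j$ merging phases. Then $X_0=1$ and $X_{j+1}=X_j+\mathrm{Bin}(n-X_j,X_j/n)$. Consequently,

$$\mathbb EX_{j+1}=2\mathbb EX_j-\mathbb EX_j^2/n,\qquad \mathbb EX_{j+1}^2\le4\mathbb EX_j^2+2^j.$$

These relations give $\mathbb EX_j^2\le2\cdot4^j$ and $\mathbb EX_\ell\ge2^\ell(1-2^\ell/n)\ge2^\ell/2$. By the Paley–Zygmund inequality, $X_\ell\ge2^\ell/4$ with probability at least $1/32$.

In stage 3, the expected number of repeated pulls by $i$ is at most $r(r-1)/(2n)\le r/4$. With probability at least $1/2$, independently of the earlier stages, it reaches at least $r/2$ distinct clients. These clients made at least $r^2/2$ independent pulls in stage 2. Given both events, one of those pulls hit a holder with probability at least $1-e^{-1/8}$.

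Each attempt therefore succeeds for $i$ with probability bounded below by an absolute constant. Repeat $O(\kappa\log n)$ times and take a union bound over $i$. Since $\ell\le\log n$ and $r=O(1+\sqrt{nb/B})$, the round bound follows. ∎

*Proof of Theorem 5.* Start from $\hat u_i^{(0)}=c_i$. At step $m$, round the coordinates of each $\hat u_j^{(m)}$ toward zero to multiples of $\eta\in(0,1]$. Using shared randomness, draw $s$ indices independently from $(\bar p_{ij})_j$ for each client $i$. Fetch the rounded vectors by $s$ applications of Lemma 9, replacing a missing vector by zero.

Let $\hat y_i^{(m)}$ be their average, and set $\hat u_i^{(m+1)}=J_i\hat y_i^{(m)}$. Client $i$ outputs $K_i\sum_{m<M}\hat y_i^{(m)}$.

All vectors at step $m$ have norm at most $\rho^m\sqrt d$. The ball of radius $\sqrt d$ contains at most $(C/\eta)^d$ points of $\eta\mathbb Z^d$. Thus an item needs $b=O_\eta(d+\log n)$ bits.

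First consider the ideal run, in which all fetches succeed. Put

$$e_m=d^{-1/2}\max_i\big(\mathbb E\|\hat y_i^{(m)}-y_i^{(m)}\|^2\big)^{1/2},\qquad e_{-1}=0.$$

Separating the inherited, sampling and rounding errors gives $e_m\le\rho e_{m-1}+s^{-1/2}+\eta$. The normalized root mean square error of the output is therefore at most

$$\frac{M(s^{-1/2}+\eta)+\rho^M}{1-\rho}.$$

Choose $M$, and then $s$ and $\eta$, to make this at most $\varepsilon/2$.

The real and ideal outputs both have norm at most $\sqrt d/(1-\rho)$, and they differ with probability at most $Msn^{-\kappa}$. A large enough $\kappa$ makes the additional error at most $\varepsilon/2$. All these parameters depend only on $\rho$ and $\varepsilon$, so $Ms$ applications of Lemma 9 give the stated number of rounds. ∎
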